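# On the cones where Euclidean MM methods find S-divergence barycenters

Claude

*Autonomous unpublished manuscript*

**Abstract.** The S-divergence barycenter of positive definite matrices is a geodesically convex (g-convex) problem that the Euclidean Convex-Concave Procedure (CCCP) solves globally. Both the divergence and the iteration make sense on any proper convex cone, once $-\log\det$ is replaced by a logarithmically homogeneous self-concordant barrier. We show that the guarantee survives exactly when the cone is symmetric and the barrier is self-scaled. For every other barrier, some barycenter problem has several minimizers, some is not g-convex in any Riemannian metric, and some keeps CCCP away from the optimum for an open set of starting points. Uniqueness of barycenters therefore characterizes symmetric cones. As applications, we classify the linear matrix structures that have unique barycenters, and we prove that the structured barycenter of three diagonal matrices is NP-hard to compute.

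## 1 Introduction

Let $K$ be a proper convex cone with interior $\Omega$, and let $F$ be a logarithmically homogeneous self-concordant barrier for $K$. We consider the barycenter problem

$$
\min_{x\in\Omega}\ \phi(x)=\sum_{i=1}^m w_iJ(x,a_i),\qquad J(x,a):=\tfrac12F(x)+\tfrac12F(a)-F\big(\tfrac{x+a}2\big), \tag{1.1}
$$

where $a_i\in\Omega$, $w_i>0$ and $\sum_iw_i=1$. We call any such $\phi$ an *instance*.

For $F=-\log\det$ on the cone $\mathbb P_d$ of positive definite matrices, $J$ is the S-divergence. In that case (1.1) is one of the problems that Weber and Sra (2022) single out as being both g-convex and a difference of convex (DC) functions. The DC structure gives a closed-form majorization-minimization (MM) step, namely that of CCCP (Yuille and Rangarajan, 2003). Geodesic convexity certifies that the iteration reaches the global optimum.

The DC structure is present on every cone. Moreover, CCCP never refers to a metric, so any metric that makes $\phi$ g-convex could serve as the certificate, even one designed for the data at hand. CCCP might also succeed for reasons unrelated to geodesics. This leads to our question:

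> *On which cones, and for which barriers, does CCCP find the barycenter?*

### 1.1 Main contributions

1. We answer the question completely (Theorem 3.2). CCCP succeeds on all instances if and only if $K$ is symmetric and $F$ is self-scaled. The same condition is equivalent to uniqueness of barycenters, and to g-convexity of each instance in some metric. We assume nothing about the automorphisms or the boundary of $K$, and $F$ need only be $C^3$.
2. We show that a linear space of symmetric matrices containing $I$ has unique S-divergence barycenters if and only if it is closed under squaring (Corollary 4.1). For general linear structures the problem is NP-hard, already with three data points (Theorem 4.2).
3. We show that this rigidity is particular to the barycenter. Tyler's objective, another example of Weber and Sra, stays g-convex on the dual of every hyperbolicity cone (Proposition 4.3).

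### 1.2 Related work

**Barycenters and CCCP.** On $\mathbb P_d$, uniqueness for (1.1) is due to Chebbi and Moakher (2012) and Sra (2016), and the latter proved g-convexity. Nielsen and Boltz (2011) study (1.1) for general convex $F$, under the name Burbea–Rao centroid, and apply CCCP to it. Cheng, Dixit and Weber (2024) give rules for certifying g-convexity. To our knowledge, no converse to the guarantee on $\mathbb P_d$ was known.

**Characterizations of symmetric cones.** Self-scaled barriers were introduced by Nesterov and Todd (1997); see Hauser and Güler (2002) for their classification. Two known criteria are closest to ours. The first is the sign condition $F'''(x)[a,h,h]\le0$ for $a\in K$ (Güler, 1997; Nesterov and Tunçel, 2016). It implies $F''(x)K\subseteq K^*$, and when imposed on both $F$ and its conjugate it leaves only symmetric cones. The second is due to Walsh (2018), extending work of Kai (2008): a cone is symmetric if it admits an order anti-isomorphism that is homogeneous of degree $-1$.

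Both criteria assume an order property. Our hypotheses mention no order, and the main work is to derive one (Lemmas 3.4 and 3.5). The last step of our proof, Lemma 3.6, then runs along known lines.

**Techniques.** Our degree argument is modeled on fixed-point proofs that Chebyshev sets are convex (see Klee, 1961). The separation step in Lemma 3.4 is a second-order analogue of the characterization of simultaneous invexity by Martínez-Legaz (2009).

## 2 Background and Notation

### 2.1 Cones and barriers

Throughout, $K$ is a closed pointed convex cone with nonempty interior $\Omega$ in a finite-dimensional real space $E$. Its dual cone is $K^*\subset E^*$. The function $F\in C^3(\Omega)$ is a *normal barrier*: it tends to $+\infty$ at $\partial K$, has positive definite Hessian, and satisfies

$$
F(tx)=F(x)-\nu\log t,\qquad |F'''(x)[h,h,h]|\le2\|h\|_x^3,
$$

where $\|h\|_x^2:=F''(x)[h,h]$. Write $s(x):=-F'(x)$. We use the following standard facts (Nesterov and Nemirovskii, 1994, Ch. 2).

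- **(F1)** The map $s$ is a diffeomorphism of $\Omega$ onto $\operatorname{int}K^*$. The conjugate $F_*(\sigma):=\sup_x\{-\langle\sigma,x\rangle-F(x)\}$ is a normal barrier for $K^*$, with $-F_*'(s(x))=x$ and $F_*''(s(x))=F''(x)^{-1}$.
- **(F2)** We have $s(tx)=s(x)/t$, $\ \langle s(x),x\rangle=\nu$, $\ F''(x)x=s(x)$, and $F'''(x)[x,\cdot,\cdot]=-2F''(x)$.
- **(F3)** If $\|h\|_x<1$, then $x+h\in\Omega$. If $a\in K$, then $\|a\|_x\le\langle s(x),a\rangle$.

**Lemma 2.1.** *For $x\in\Omega$ and $a\in K$,*

$$
F(x+a)\le F(x)-\log(1+\|a\|_x). \tag{2.1}
$$

*For every compact $B\subset\Omega$ and $c\in\mathbb R$, the set $\{(x,a)\in\Omega\times B: J(x,a)\le c\}$ is compact.*

*Proof.* Let $a\neq0$. By self-concordance, $t\mapsto1/\|a\|_{x+ta}$ is 1-Lipschitz. So (F3) gives $\langle s(x+ta),a\rangle\ge\|a\|_x/(1+t\|a\|_x)$, and integration yields (2.1).

For the second claim, write

$$
2J(x,a)=[F(x)-F(x+a)]+[F(a)-F(x+a)]-2\nu\log2 .
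$$

Both brackets are nonnegative. The second is at least $\log(1+\|x\|_a)$, which bounds $x$. The first is at least $F(x)-F(a)$, which keeps $x$ away from $\partial K$. ∎

Since $J\ge0$, with equality only on the diagonal, every instance has compact sublevel sets.

### 2.2 Symmetric cones and geodesic convexity

The cone $K$ is *symmetric* if it is self-dual for some inner product and its linear automorphisms act transitively on $\Omega$. By the Koecher–Vinberg theorem, such a cone is the cone of squares of a Euclidean Jordan algebra. We refer to Faraut and Korányi (1994) for this theorem and the facts below.

Identify $E^*$ with $E$ by the trace form. Let $e$ be the unit, let $L(x)$ be multiplication by $x$, and put $P(x)=2L(x)^2-L(x^2)$. The maps $P(x)$, $x\in\Omega$, are automorphisms of $K$. They carry $e$ to every point of $\Omega$ and change $\log\det$ by constants. The gradient of $\log\det x$ is $x^{-1}$. Inversion has derivative $-P(x^{-1})$ and reverses the order defined by $K$.

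The *self-scaled* barriers are the normal barriers on symmetric cones of the form

$$
F(x)=c_0-\sum\nolimits_jc_j\log\det x_j,\qquad c_j>0, \tag{2.2}
$$

where the $x_j$ are the components of $x$ in the simple ideals. We take this classification as the definition.

A function is *g-convex* for a Riemannian metric if it is convex along each geodesic. The *Hessian metric* on $\Omega$ is $F''$.

## 3 Global optimality of CCCP forces symmetry

### 3.1 Algorithm

By (F2), the first two derivatives of $J$ in its first argument are

$$
J'(x,a)=s(x+a)-\tfrac12s(x),\qquad J''(x,a)=\tfrac12F''(x)-F''(x+a). \tag{3.1}
$$

Linearizing the concave part of $\phi$ at $x_k$ gives a strictly convex majorant $Q(\cdot,x_k)\ge\phi$ that touches $\phi$ at $x_k$. CCCP moves to its minimizer,

$$
x_{k+1}=s^{-1}\Big(2\sum\nolimits_iw_i\,s(x_k+a_i)\Big). \tag{3.2}
$$

On $\mathbb P_d$ this is the familiar iteration $X\leftarrow\big[2\sum_iw_i(X+A_i)^{-1}\big]^{-1}$. The map (3.2) is continuous. Its fixed points are the stationary points of $\phi$, and it strictly decreases $\phi$ at all other points.

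**Definition 3.1.** A *trap* for $\phi$ is an open set $U$, with compact closure in $\Omega$, such that

$$
\min_\Omega\phi<\inf_U\phi<\min_{\partial U}\phi .
$$

On the segment from $x_k$ to $x_{k+1}$ we have $\phi\le Q(\cdot,x_k)\le\phi(x_k)$. Hence CCCP never leaves a trap $U$ if it starts in the nonempty open set $\{x\in U:\phi(x)<\min_{\partial U}\phi\}$. Its objective values then stay bounded away from the optimum.

### 3.2 Convergence analysis

**Theorem 3.2.** *For a normal barrier $F$ on $K$, the following are equivalent.*

1. *$K$ is symmetric and $F$ is self-scaled.*
2. *Every instance is strictly g-convex in the Hessian metric.*
3. *Every instance is g-convex in some Riemannian metric on $\Omega$, which may depend on the instance.*
4. *Every instance has exactly one minimizer.*
5. *On every instance, CCCP converges to a minimizer from every starting point.*
6. *No instance has a trap.*

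The substance lies in deriving statement 1 from statement 3, 4 or 6. Each derivation passes through the following weak condition.

> **(S)** At every stationary point of every instance, the Euclidean Hessian is positive semidefinite.

We need four lemmas. The first is proved in Appendix A.1.

**Lemma 3.3.** *If every instance has a unique minimizer, or if no instance has a trap, then every stationary point of every instance is a global minimizer.*

The second lemma extracts from (S) a vector $\Gamma$ that stands in for the acceleration of a geodesic. On $\mathbb P_d$ one can take $\Gamma=HX^{-1}H$.

**Lemma 3.4.** *Assume (S). For every $x\in\Omega$ and $h\in E$ there is $\Gamma\in E$ such that*

- *(a) $\langle s(x),\Gamma\rangle=\|h\|_x^2$;*
- *(b) $-F'''(x)[a,h,h]\ge F''(x)[a,\Gamma]$ for all $a\in K$;*
- *(c) $\Gamma+2th+t^2x\in K$ for all $t\in\mathbb R$.*

*Proof.* For $\xi\in E^*$, define

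$$
p(\xi)=\inf\Big\{\sum\nolimits_i\lambda_iJ''(x,a_i)[h,h]\ :\ \sum\nolimits_i\lambda_iJ'(x,a_i)=\xi,\ \lambda_i\ge0,\ a_i\in\Omega\Big\},
$$

where the sums are finite. By (3.1) and (F1), the gradients $J'(x,a)$ fill a neighborhood of $J'(x,x)=0$. So $p<+\infty$ everywhere. Condition (S) gives $p(0)=0$. Adding a fixed representation of $-\xi$ to any representation of $\xi$ then shows that $p(\xi)>-\infty$.

Thus $p$ is finite and sublinear, and it has a linear minorant $\xi\mapsto-\langle\xi,\Gamma\rangle$. In particular,

$$
J''(x,a)[h,h]+\langle J'(x,a),\Gamma\rangle\ge0\qquad\text{for all }a\in\Omega .
$$

With $\Delta(y):=\langle s(y),\Gamma\rangle-\|h\|_y^2$, this reads $\Delta(x+a)\ge\frac12\Delta(x)$. Take $a=\lambda x$. Letting $\lambda\to0$ gives $\Delta(x)\ge0$, and letting $\lambda\to\infty$ gives $\Delta(x)\le0$. Therefore

$$
\Delta(x)=0,\qquad \Delta\ge0\ \text{ on }x+K. \tag{3.3}
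$$

The equality is (a). Differentiating $\Delta$ at $x$ in a direction $a\in K$ gives (b).

To prove (c), put $k=2th+t^2x$ and suppose that $v=\Gamma+k\notin K$. Since $x\in\Omega$, there is $r>0$ with $b:=v+rx\in\partial K$. For $\delta\in(0,1]$, set $y_\delta=b+\delta x$ and $\sigma(\delta)=s(y_\delta)$.

Apply (3.3) at $y_\delta/\delta\in x+K$, and then use $\|h+tx\|_{y_\delta}^2\ge0$. This gives

$$
\langle\sigma(\delta),\Gamma\rangle\ \ge\ \delta\|h\|_{y_\delta}^2\ \ge\ -\delta F''(y_\delta)[x,k]\ =\ \delta\langle\sigma'(\delta),k\rangle .
$$

Moreover, $\langle\sigma(\delta),b\rangle+\delta\langle\sigma(\delta),x\rangle=\nu$, and both terms are nonnegative. Consequently,

$$
\frac{d}{d\delta}\langle\delta\sigma(\delta),k\rangle\ \le\ \langle\sigma(\delta),v\rangle\ =\ \langle\sigma(\delta),b\rangle-r\langle\sigma(\delta),x\rangle\ \le\ \nu+r\frac d{d\delta}F(y_\delta).
$$

The vectors $\delta\sigma(\delta)$ lie in the compact set $\{\xi\in K^*:\langle\xi,x\rangle\le\nu\}$. Integrating over $[\varepsilon,1]$ therefore bounds $F(y_\varepsilon)$ from above, uniformly in $\varepsilon$. This is impossible, because $y_\varepsilon\to b\in\partial K$. ∎

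If we knew that $F''(x)K\subseteq K^*$, then (b) and (c) would give the sign condition $F'''(x)[a,h,h]\le0$. But the usual way to obtain that inclusion is from the sign condition itself. The next lemma breaks this circle. It measures the failure of the inclusion by a number $\mu$ and shows that $e^{\mu F}$ satisfies the sign condition, which in turn improves $\mu$.

**Lemma 3.5.** *Let $F$ be a normal barrier with the following property.*

> **(N)** *For all $x\in\Omega$, $h\in E$ and $a\in K\setminus\{0\}$, there is $\Gamma\in K$ with $\langle s(x),\Gamma\rangle=\|h\|_x^2$ and*
> $$-F'''(x)[a,h,h]\ \ge\ F''(x)[a,\Gamma]+\frac{F''(x)[a,h]^2}{\langle s(x),a\rangle}.$$

*Then $F''(x)K\subseteq K^*$ for all $x\in\Omega$.*

*Proof.* Define

$$
\mu=\sup\Big\{\frac{-F''(x)[a,b]}{\langle s(x),a\rangle\langle s(x),b\rangle}\ :\ x\in\Omega,\ a,b\in K\setminus\{0\}\Big\}.
$$

By Cauchy–Schwarz and (F3), $\mu\le1$. We must show that $\mu\le0$. Suppose instead that $\mu>0$, and put $G=e^{\mu F}$.

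Fix $x,h,a$ as in (N), and abbreviate

$$
\alpha=\langle s(x),a\rangle,\qquad \beta=\langle s(x),h\rangle,\qquad \omega=F''(x)[a,h].
$$

Since $\Gamma\in K$, the definition of $\mu$ gives $F''(x)[a,\Gamma]\ge-\mu\alpha\|h\|_x^2$. So (N) yields $F'''(x)[a,h,h]\le\mu\alpha\|h\|_x^2-\omega^2/\alpha$. It follows that

$$
\begin{aligned}
\frac{G'''(x)[a,h,h]}{\mu G(x)}
&=F'''(x)[a,h,h]-\mu\alpha\|h\|_x^2-2\mu\beta\omega-\mu^2\alpha\beta^2\\
&\le-\frac{(\omega+\mu\alpha\beta)^2}{\alpha}\ \le\ 0 .
\end{aligned} \tag{3.4}
$$

Now take any $x\in\Omega$ and any $a,b\in K$ with $\langle s(x),a\rangle=\langle s(x),b\rangle=1$. By (3.4), both $G'''[a,b,b]$ and $G'''[b,a,a]$ are nonpositive throughout $\Omega$. Hence $G''(x+ta+t'b)[a,b]$ is nonincreasing in $t\ge0$ and in $t'\ge0$. Integrating over $[0,R]^2$ gives

$$
R^2G''(x)[a,b]\ \ge\ G(x)-G(x+Ra)-G(x+Rb)+G(x+Ra+Rb). \tag{3.5}
$$

Choose $R$ so that $(1+R/\sqrt\nu)^{\mu}=3$. This choice does not depend on $x$, $a$ or $b$. By (F2) and Cauchy–Schwarz, $\|a\|_x$ and $\|b\|_x$ are at least $1/\sqrt\nu$. So (2.1) shows that $G(x+Ra)$ and $G(x+Rb)$ are at most $G(x)/3$.

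Since $G>0$, the right side of (3.5) is at least $G(x)/3$. On the left side, $G''(x)[a,b]=\mu G(x)\,(F''(x)[a,b]+\mu)$. We conclude that

$$
-F''(x)[a,b]\le\mu-\frac1{3\mu R^2}
$$

for all such $x,a,b$. This contradicts the definition of $\mu$. ∎

The last lemma is proved in Appendix A.2.

**Lemma 3.6.** *If $F''(x)K=K^*$ for all $x\in\Omega$, then $K$ is symmetric and $F$ has the form (2.2).*

### 3.3 Proof of Theorem 3.2

**Statement 1 implies the others.** For a barrier of the form (2.2), both $J$ and the Hessian metric split over the simple ideals. To prove statement 2 we may therefore take $F=-\log\det$. The maps $P(u)$ preserve $J$ and the metric, so it suffices to compute at $e$.

The geodesics through $e$ are $\exp(th)$, and $F$ is affine along them. With $z=(e+a)^{-1}$,

$$
\frac{d^2}{dt^2}\Big|_{t=0}J(\exp(th),a)=\langle z,h^2\rangle-\langle h,P(z)h\rangle=\langle h,(L(z)-P(z))h\rangle .
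$$

The eigenvalues $z_i$ of $z$ lie in $(0,1)$. By the Peirce decomposition, the eigenvalues of $L(z)-P(z)$ have the form $\frac12(z_i+z_j)-z_iz_j$, so they are positive. This proves statements 2 and 3.

The metric is homogeneous, hence complete, so any two points are joined by a geodesic. Each instance therefore has exactly one stationary point, which gives statement 4. The CCCP iterates remain in a compact sublevel set. By continuity and strict descent, each of their limit points is stationary. This gives statement 5, and statement 6 follows from the remark after Definition 3.1.

**Each of statements 2–6 implies (S).** Statement 2 implies statement 3, and statement 5 implies statement 6. At a stationary point $x$, the second derivative of $\phi$ along any curve with velocity $h$ is $\phi''(x)[h,h]$. So statement 3 implies (S). Statements 4 and 6 each imply (S) by Lemma 3.3.

**(S) implies statement 1.** We verify (N) for both $F$ and $F_*$. All derivatives of $F$ below are taken at $x$.

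*Property (N) for $F$.* Given $x,h,a$, put $\alpha=\langle s(x),a\rangle$, $\ t=F''[a,h]/\alpha$ and $k=h-tx$. Then $F''[a,k]=0$. Let $\Gamma_k$ be the vector that Lemma 3.4 provides for $(x,k)$, and set

$$
\Gamma=\Gamma_k+2tk+t^2x .
$$

By (c), $\Gamma\in K$. By (a), $\langle s(x),\Gamma\rangle=\|k+tx\|_x^2=\|h\|_x^2$. By (F2) and (b),

$$
-F'''[a,h,h]=-F'''[a,k,k]+2t^2\alpha\ \ge\ F''[a,\Gamma_k]+2t^2\alpha=F''[a,\Gamma]+t^2\alpha .
$$

This is (N).

*Property (N) for $F_*$.* Work at the point $s(x)$. Write the given direction as $\eta=F''h$, and the given element of $K^*\setminus\{0\}$ as $\sigma=F''c$. From (F1) and its derivative,

$$
F_*''[\sigma,\eta]=\langle\sigma,h\rangle,\qquad F_*'''[\sigma,\eta,\eta]=F'''[c,h,h].
$$

Let $\Gamma$ be the vector that Lemma 3.4 provides for $(x,h)$, and set

$$
\Gamma_*=-F'''[\,\cdot\,,h,h]-F''\Gamma .
$$

By (b), $\Gamma_*\in K^*$. By (F2) and (a), $\langle\Gamma_*,x\rangle=\|h\|_x^2=F_*''[\eta,\eta]$. Pairing (c) with $\sigma$ and minimizing over $t$ gives $\langle\sigma,\Gamma\rangle\ge\langle\sigma,h\rangle^2/\langle\sigma,x\rangle$. Hence

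$$
-F_*'''[\sigma,\eta,\eta]=\langle\Gamma_*,c\rangle+\langle\sigma,\Gamma\rangle\ \ge\ F_*''[\sigma,\Gamma_*]+\frac{F_*''[\sigma,\eta]^2}{\langle\sigma,x\rangle}.
$$

This is (N) for $F_*$.

Lemma 3.5, applied to both barriers, gives $F''(x)K\subseteq K^*$ and $F''(x)^{-1}K^*\subseteq K$. Lemma 3.6 completes the proof. ∎

**Remark 3.7.** Failure is already visible in the plane. Take $F=-\log\big(x_1x_2(x_1+x_2)\big)$ on $\mathbb R_+^2$, with data $(1/\varepsilon,\varepsilon)$, $(\varepsilon,1/\varepsilon)$ and $(\varepsilon,\varepsilon)$. By (3.1), the point $(1,1)$ is stationary for weights that tend to $(\frac38,\frac38,\frac14)$ as $\varepsilon\to0$. The second derivative there in the direction $(1,-1)$ tends to $-\frac14$.

## 4 Applications

By Theorem 3.2, no choice of normal barrier gives unique barycenters on the exponential cone, on a non-simplicial polyhedral cone, or on a non-symmetric homogeneous cone. We now return to matrices.

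### 4.1 Structured covariance and precision matrices

Let $\mathcal L$ be a linear space of symmetric matrices that meets $\mathbb P_d$. After a congruence, we may assume $I\in\mathcal L$. The restriction $F$ of $-\log\det$ to $\mathcal L\cap\mathbb P_d$ is a normal barrier. Problem (1.1) then asks for the structured S-divergence barycenter of matrices that already have the structure.

**Corollary 4.1.** *The statements of Theorem 3.2 hold for $\mathcal L$ if and only if $H^2\in\mathcal L$ for all $H\in\mathcal L$.*

*Proof.* If $\mathcal L$ is closed under squaring, it is a Jordan algebra. It then contains $X^{1/2}e^{tH}X^{1/2}$ whenever $X\in\mathcal L\cap\mathbb P_d$ and $H\in\mathcal L$. So $\mathcal L\cap\mathbb P_d$ is totally geodesic in $\mathbb P_d$, and statement 3 is inherited from $\mathbb P_d$.

Conversely, a barrier of the form (2.2) satisfies

$$
F''''(x)[h,h,h,h]=6\,\big\|\tfrac12F''(x)^{-1}F'''(x)[h,h,\cdot]\big\|_x^2 .
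$$

Indeed, both sides equal $6\sum_jc_j\operatorname{tr}h_j^4$ at $e$, and the identity is invariant under the maps $P(u)$. For our $F$ at $x=I$, it reads $\|H^2\|_{\mathrm F}^2=\|\Pi(H^2)\|_{\mathrm F}^2$, where $\Pi$ is the orthogonal projection onto $\mathcal L$. Hence $H^2\in\mathcal L$. ∎

Two standard structures illustrate the criterion.

- **Toeplitz matrices** fail it for every $d\ge3$. The adjacency matrix of a path is Toeplitz, but its square has diagonal $(1,2,\dots,2,1)$.
- **Precision matrices of a Gaussian graphical model** satisfy it exactly when the graph is a disjoint union of cliques, since any induced path on three vertices violates it. Here $J$ is twice the Bhattacharyya distance. Thus Bhattacharyya centroids can be non-unique even for Gaussian Markov chains on three variables.

### 4.2 Hardness for three diagonal matrices

The failure of CCCP outside the self-scaled case reflects a difficulty of the problem itself.

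**Theorem 4.2.** *Given a rational linear space $\mathcal L$ of diagonal matrices and integer matrices $A_1,A_2,A_3\in\mathcal L\cap\mathbb P_d$, it is NP-hard to compute*

$$
\min_{X\in\mathcal L\cap\mathbb P_d}\ \tfrac13\sum\nolimits_{i=1}^3J(X,A_i)
$$

*to additive error $1$.*

*Proof.* Minimum vertex cover is NP-hard on graphs of maximum degree three (Garey, Johnson and Stockmeyer, 1976). After discarding components equal to $K_4$, such a graph can be 3-colored in polynomial time by Brooks' theorem (Lovász, 1975).

Add to each edge a private vertex of the missing color. This gives a family $\mathcal H$ of triples on a vertex set $V=V_1\sqcup V_2\sqcup V_3$, where each triple has one vertex in each class. A private vertex in a cover can be replaced by an endpoint of its edge, so the cover number $\tau$ is unchanged.

For $x\in\mathbb R^V$, write $x(T)=\sum_{v\in T}x_v$. Let $\mathcal L$ consist of the diagonal matrices with entries $(x_v)_{v\in V}$ and $(x(T))_{T\in\mathcal H}$, so that $d=|V|+|\mathcal H|$. Put $\kappa=2^{40d}$ and $\Lambda=\log\kappa$. Let $A_i$ correspond to the vector that equals $\kappa$ on $V_i$ and $1$ elsewhere.

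Set $u_v=\log x_v$ and $r_T=|\log x(T)-\log(\kappa+2)|$. For scalars, $J(x,a)=\log\cosh(\frac12\log\frac xa)$, and $|t|-\log2\le\log\cosh t\le|t|$. Therefore $\Psi-6d\log2\le6\phi\le\Psi$, where

$$
\Psi=\sum_{v\in V}\big(2|u_v|+|u_v-\Lambda|\big)+3\sum_{T\in\mathcal H}r_T .
$$

For an upper bound, take $x_v=\kappa$ on a minimum cover and $x_v=1$ elsewhere. This gives $\Psi\le(|V|+\tau)\Lambda+3d\log3$.

For a lower bound, let $x>0$ be arbitrary and put $\Lambda'=\Lambda-\log3$. Every triple satisfies $\max_{v\in T}u_v\ge\Lambda'-r_T$. So for each $\theta\in(0,\Lambda')$, a triple either contains a vertex with $u_v>\theta$ or has $r_T\ge\Lambda'-\theta$. Hence

$$
\tau\le\#\{v:u_v>\theta\}+\#\{T:r_T\ge\Lambda'-\theta\}.
$$

Integrating over $\theta$ gives $\tau\Lambda'\le\sum_v|u_v|+\sum_Tr_T$. Since $2|u|+|u-\Lambda|\ge\Lambda+|u|$, we obtain $\Psi\ge|V|\Lambda+\tau\Lambda'$.

Together these bounds give $\big|6\min\phi-(|V|+\tau)\Lambda\big|\le6d$. As $6d+6<\Lambda/2$, an estimate of $\min\phi$ to within $1$ determines $\tau$. ∎

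### 4.3 Tyler's M-estimator

Let $p$ be a hyperbolic polynomial of degree $\nu$ that is positive on its open hyperbolicity cone $\Omega$, and suppose that $K=\overline\Omega$ is pointed. Then $F=-\log p$ is a normal barrier (Güler, 1997). For $a_i\in K\setminus\{0\}$, consider the DC function

$$
\psi(\sigma)=\tfrac1\nu F_*(\sigma)+\sum\nolimits_iw_i\log\langle\sigma,a_i\rangle,\qquad\sigma\in\operatorname{int}K^* .
$$

On $\mathbb P_d$ with rank-one $a_i$, this is Tyler's objective as a function of the precision matrix. In general, its CCCP iteration is a form of the hyperbolic scaling of Gurvits (2004).

**Proposition 4.3.** *The function $\psi$ is g-convex in the Hessian metric of $F_*$.*

*Proof.* By (F1), $s$ is an isometry between the two Hessian metrics, and $F_*(s(x))=-\nu-F(x)$. So we may work along a geodesic $x(t)$ in $\Omega$. It satisfies $F''\ddot x=-\frac12F'''[\dot x,\dot x,\cdot]$, and (F2) then shows that $F(x(t))$ is affine.

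Let $a\in\Omega$ and $u(x)=\langle s(x),a\rangle=D_ap(x)/p(x)$. The geodesic equation gives

$$
\frac{d^2}{dt^2}u(x(t))=-\tfrac12F'''[a,\dot x,\dot x]=\tfrac12u''[\dot x,\dot x].
$$

The function $1/u=p/D_ap$ is concave on $\Omega$ (Bauschke, Güler, Lewis and Sendov, 2001), which means that $u\,u''[\dot x,\dot x]\ge2(u'[\dot x])^2$. Hence $\log u(x(t))$ is convex. The case of nonzero $a\in\partial K$ follows by continuity. ∎

## 5 Conclusion

For barycenters defined by a normal barrier, the Euclidean iteration is globally reliable exactly when the Riemannian argument applies, and both require the cone to be symmetric. Changing the metric cannot enlarge this class.

Several questions remain open. Our general construction of traps is not explicit, and it would be useful to bound their depth in terms of how far $F$ is from being self-scaled. We do not know whether uniqueness for two data points, with arbitrary weights, already forces symmetry. Finally, Proposition 4.3 shows that Tyler's objective is g-convex for a strictly larger class of barriers, which we have not classified.

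## Appendix A: Proof Details

### A.1 Proof of Lemma 3.3

We show that either hypothesis implies the following property, and that this property implies the conclusion.

> **(U)** There is a $C^1$ function $\rho\ge0$ on $\Omega$ such that $\phi+\eta\rho$ has a unique minimizer for every instance $\phi$ and every $\eta>0$.

If every instance has a unique minimizer, then (U) holds with $\rho=0$. Steps 1 and 2 treat the other hypothesis.

**Step 1: a supply of perturbations.** Let $(b_n)$ be dense in $\Omega$. Let $\mathcal V$ be the closure, under locally uniform convergence on $\Omega$, of the linear span of the constants and the functions $J(\cdot,b_n)$. Then $\mathcal V$ contains $J(\cdot,a)$ for all $a\in\Omega$. For $z\in\Omega$,

$$
R\,[F(Rz)-F(x+Rz)]\to\langle s(z),x\rangle\qquad(R\to\infty).
$$

So $J(\cdot,Rz)$ tends to $\frac12F$ up to constants. It follows in turn that $\mathcal V$ contains $F$, every $F(\cdot+a)$ with $a\in K$, and every linear function. By homogeneity of $F$, the space $\mathcal V$ is invariant under dilations $x\mapsto\lambda x$.

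Call $\ell\in K^*\setminus\{0\}$ a *tangent normal* if $K^*\cap b^\perp=\mathbb R_+\ell$ for some $b\in\partial K$. A closed convex set with nonempty interior is the intersection of its tangent half-spaces (Rockafellar, 1970, Thm. 18.8). Since $K$ is pointed, the tangent normals separate the points of $E$.

Fix such a pair $\ell,b$ and a point $z\in\Omega$. Consider the convex functions $q_R(x)=F(x+Rb)-F(z+Rb)$, which belong to $\mathcal V$. Since $Rb\notin\Omega$, facts (F2) and (F3) give

$$
1\le\langle s(x+Rb),x\rangle\le\nu,\qquad 0\le\langle s(x+Rb),b\rangle\le\nu/R .
$$

Thus the gradients of $q_R$ are locally uniformly bounded, and their limit points as $R\to\infty$ are multiples of $\ell$. By Arzelà–Ascoli, a subsequence converges locally uniformly to $q\circ\ell$, where $q$ is convex on $(0,\infty)$.

The first pair of inequalities gives $\log\lambda\le q(t)-q(\lambda t)\le\nu\log\lambda$ for $\lambda\ge1$. So $q$ is not affine. Given $0<t_1<t_2$, some dilate $q(\lambda\,\cdot)$ is therefore not affine on $[t_1,t_2]$. Negating it and adding a suitable affine function, we obtain a concave function $\chi$ and a point $t_3\in(t_1,t_2)$ with

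$$
\chi\circ\ell\in\mathcal V,\qquad 0=\chi(t_1)<\chi(t_2)<\chi(t_3). \tag{A.1}
$$

**Step 2: absence of traps implies (U).** Let $\rho=\sum_n\varepsilon_nJ(\cdot,b_n)$, with $\varepsilon_n>0$ so small that the series and its gradient converge locally uniformly. Fix an instance $\phi$ and $\eta>0$, and put

$$
\psi=\phi+\eta\rho-\min(\phi+\eta\rho).
$$

The zero set $M$ of $\psi$ is nonempty and compact. Suppose that it has more than one point.

Choose a tangent normal $\ell$ that is not constant on $M$. Let $t_1<t_2$ be its minimum and maximum on $M$, attained at $x_1$ and $x_2$. Take $\chi$ and $t_3$ from (A.1). By concavity, $\chi\ge\chi(t_2)$ on $[t_3,t_2]$. So $M$ has a compact neighborhood $N\subset\Omega$ such that $\chi\circ\ell\ge\chi(t_2)/2$ on $N\cap\{\ell\ge t_3\}$. Put $U=\operatorname{int}N\cap\{\ell>t_3\}$, and fix

$$
0<\delta<\min\Big\{\frac{\chi(t_2)}4,\ \frac{\chi(t_3)-\chi(t_2)}2\Big\}.
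$$

Let $v$ be a finite linear combination of constants and functions $J(\cdot,b_n)$ with $|v-\chi\circ\ell|\le\delta$ on $N$. For $\varepsilon>0$, the function $\tilde\psi=\psi+\varepsilon v$ satisfies

$$
\tilde\psi(x_1)\le\varepsilon\delta<\varepsilon\big(\tfrac12\chi(t_2)-\delta\big)\le\inf_U\tilde\psi\le\tilde\psi(x_2)\le\varepsilon(\chi(t_2)+\delta).
$$

On $N\cap\{\ell=t_3\}$ we have $\tilde\psi\ge\varepsilon(\chi(t_3)-\delta)$. On $\partial N$, the function $\psi$ has a positive minimum. These two sets cover $\partial U$, so for small $\varepsilon$,

$$
\tilde\psi(x_1)<\inf_U\tilde\psi<\min_{\partial U}\tilde\psi .
$$

For small $\varepsilon$, the coefficients of all the $J(\cdot,b_n)$ in $\tilde\psi$ are also positive. The last inequalities involve only values on the compact set $N$, so they survive truncation of the series. Dropping the constant and normalizing the weights now gives an instance with a trap, contrary to the hypothesis.

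**Step 3: (U) implies the conclusion.** Let $x$ be a stationary point of an instance $\phi$. Fix $t_0\in(0,1)$ and a closed ball $B\subset\Omega$ centered at $x$. For $t\in[0,t_0]$, $z\in B$ and $\eta\in(0,1]$, let $m_\eta(t,z)$ be the unique minimizer of

$$
(1-t)J(\cdot,z)+t\phi+\eta\rho .
$$

Comparison with the value at $z$, together with Lemma 2.1, shows that all these minimizers lie in one compact subset of $\Omega$. Uniqueness then makes $m_\eta$ continuous. Also $J(m_\eta(0,z),z)\le\eta\max_B\rho$, so $m_\eta(0,\cdot)$ tends uniformly to the identity on $B$ as $\eta\to0$.

If $m_\eta(t,z)=x$, then (3.1) and $\phi'(x)=0$ give

$$
(1-t)\big(s(x+z)-s(2x)\big)=-\eta\rho'(x). \tag{A.2}
$$

Since $s$ is injective, for small $\eta$ this equation has no solution with $z\in\partial B$ and $t\in[0,t_0]$. By homotopy invariance, the Brouwer degree of $m_\eta(t_0,\cdot)$ on $B$ at $x$ equals $1$. So $m_\eta(t_0,z_\eta)=x$ for some $z_\eta\in B$, and (A.2) shows that $z_\eta\to x$ as $\eta\to0$.

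Passing to the limit in the minimizing property gives

$$
t_0\phi(x)\le(1-t_0)J(y,x)+t_0\phi(y)\qquad\text{for all }y\in\Omega .
$$

Letting $t_0\to1$ shows that $x$ is a global minimizer of $\phi$. ∎

### A.2 Proof of Lemma 3.6

Fix $x\in\Omega$. By hypothesis, $K$ is self-dual for the inner product $F''(x)$, and each map $F''(x)^{-1}F''(y)$ is an automorphism of $K$. By (F2), the map $y\mapsto F''(x)^{-1}F''(y)x$ has derivative $-2\,\mathrm{Id}$ at $y=x$. So every orbit of the automorphism group in $\Omega$ is open. Since $\Omega$ is connected, there is only one orbit, and $K$ is symmetric.

We now use the Jordan structure of Section 2.2. Integrating $F''$ and $F_*''$ along segments shows that $s$ and $s^{-1}$ both reverse order. Hence $g(x):=s(x^{-1})$ is an order automorphism of $\Omega$ that is homogeneous of degree one. Such maps are linear by a theorem of Noll and Schäffer (1977). We include the short argument for the $C^2$ map at hand.

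A nonzero $a\in K$ spans an extreme ray exactly when the order interval $[x,x+a]$ is totally ordered. For such $a$, it follows that $g(x+ta)=g(x)+\gamma(t)a'$ for all $t\ge0$, with a fixed extreme vector $a'$. The least $\lambda$ with $x+ta\le\lambda x$ is an affine function of $t$, and $g$ preserves this quantity. Hence $\gamma$ is linear, and $g''(x)[a,a]=0$ for all $x\in\Omega$.

In a basis of extreme vectors, $g$ is thus affine in each coordinate separately. It is therefore locally a polynomial, and by connectedness a single polynomial on $\Omega$. Being homogeneous of degree one, it is linear.

We now have $s(x)=gx^{-1}$ and $F''(x)=gP(x^{-1})$. Hessians are symmetric, so $g$ is symmetric (take $x=e$) and commutes with $P(x)$ for every $x\in\Omega$. Differentiating at $e$ shows that $g$ commutes with every $L(h)$. With $z=ge$, we obtain

$$
gh=gL(h)e=L(h)z=L(z)h .
$$

Thus $z$ is central, that is, $z=\sum_jc_je_j$, where the $e_j$ are the units of the simple ideals. The $c_j$ are positive because $z\in\Omega$. Finally, $-F'(x)=\sum_jc_jx_j^{-1}$, which integrates to (2.2). ∎
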